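# Short Proofs of the Noise Conditions for Stochastic Approximation and Its Weighted Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Chong and Kulkarni showed that a stochastic approximation algorithm converges exactly when the weighted average of its noise tends to zero. For linear problems they also showed that the averaged iterates converge exactly when the twice-averaged noise tends to zero. We give short, self-contained proofs of these results under the original hypotheses. A change of variables reduces both the nonlinear and the linear algorithm to a one-step scalar inequality, and no preliminary bound on the iterates is needed. A rescaling then makes the averaged algorithm a special case of the linear one.

**Keywords:** stochastic approximation, weighted averaging, noise conditions, change of variables, sample-path analysis.

## 1. Introduction

Convergence of stochastic approximation can be studied one noise sequence at a time. Ljung [L] and Walk and Zsidó [WZ] used a vanishing weighted average of the noise as a sufficient condition. Clark [Cl] obtained a necessary and sufficient condition of this kind for the steps $c/n$. For general steps, the main results of Wang, Chong and Kulkarni [WCK2, Theorems 3, 4 and 5] characterize the admissible noise for a nonlinear algorithm, a linear algorithm with varying operators, and an averaged linear algorithm. We prove all three (Theorems 1, 2 and 3 below).

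The proofs in [WCK2] import two convergence theorems. The nonlinear case rests on [WCK1], which relates four noise conditions, including the one in the deterministic proof of Kulkarni and Horn [KH]. The linear case rests on [WZ]. The averaged case needs, in addition, three lemmas comparing averages with different weights. We prove both convergence theorems from one scalar lemma and dispense with the comparison lemmas. Beyond elementary analysis, we use only the Neumann series and the spectral radius formula.

Several ingredients are known. Subtracting the averaged noise from the iterates is used by Bravo and Cominetti [BC] and Chandak [Ch] for nonexpansive and contractive maps; as we recall, it also occurs in Walk's part of [LPW]. Our substitution for varying operators is a discrete form of the near-identity transformation of averaging theory [BM]. Lemma 3 is of the type used by Derman and Sacks [DS]. Kouritzin and Sadeghi [KS] absorb a rescaling into the coefficients of a linear algorithm to obtain rates. Formulas (2), (3) and (11), and the necessity argument, come from [WCK2] and are proved again here. Our contribution is the way these tools are combined, in particular the estimates (5) and (9) and the reduction (12).

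Section 2 records two properties of weighted averages, and Section 3 gives two convergence criteria. Section 4.1 treats the nonlinear and linear algorithms, and Section 4.2 the averaged algorithm. Section 5 compares the argument with earlier ones.

## 2. Weighted Averages

Let $\mathbb H$ be a real Hilbert space. As in [WCK2], the step sizes satisfy
$$a_1=1,\qquad 0\le a_n<1\ \ (n\ge2),\qquad a_n\to0,\qquad \sum_n a_n=\infty .$$

**Definition 1.** The *weighted average* of a sequence $\boldsymbol u=\{u_n\}_{n\ge1}$ of scalars, vectors or bounded operators is $\mathcal A\boldsymbol u=\{\bar u_n\}_{n\ge1}$, where
$$\bar u_0=0,\qquad \bar u_n-\bar u_{n-1}=a_n(u_n-\bar u_{n-1}). \tag{1}$$

The next lemma contains the classical lemmas of Toeplitz and Kronecker in the form we need.

**Lemma 1.**

1. *If $\|u_n\|=o(m_n)$, where $m_n\ge0$ and $\{\bar m_n\}$ is bounded, then $\bar u_n\to0$. In particular, $\mathcal A$ preserves limits.*
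2. *If $s_{n+1}=s_n+a_nv_n$ for all $n\ge1$, then*
$$\bar v_n=s_{n+1}-\bar s_n\qquad(n\ge1). \tag{2}$$
*In particular, $\bar v_n\to0$ whenever $\sum a_nv_n$ converges.*

*Proof.* By (1), $\bar u_n$ is a convex combination of $u_1,\dots,u_n$. The weight of $u_k$ is $a_k\prod_{j=k+1}^n(1-a_j)$, which tends to $0$ for fixed $k$. So if $\|u_k\|\le\epsilon m_k$ for large $k$, then $\limsup\|\bar u_n\|\le\epsilon\sup\bar m_n$. This proves part 1.

Both sides of (2) equal $v_1$ at $n=1$, and both satisfy $d_n=(1-a_n)d_{n-1}+a_nv_n$ for $n\ge2$, so they agree. If $s_n$ converges, the right side tends to $0$ by part 1. □

## 3. Convergence Criteria

Write $(\mathcal S\boldsymbol v)_n=\sum_{k\le n}a_kv_k$, and let $\Theta\boldsymbol u=(0,u_1,u_2,\dots)$. The following conditions enter only in the third statement of Theorem 3.

**Definition 2.** A sequence $\boldsymbol e$ satisfies *DC* if $\boldsymbol e=\boldsymbol u+\boldsymbol v$ with $\boldsymbol u\to0$ and $\mathcal S\boldsymbol v$ convergent. It satisfies *DC²* if $\boldsymbol e=\boldsymbol u+\boldsymbol v$ with both $\boldsymbol u$ and $\mathcal S\boldsymbol v$ satisfying DC.

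**Lemma 2.** *A sequence $\boldsymbol e$ satisfies DC if and only if $\mathcal A\boldsymbol e\to0$.*

*Proof.* ($\Longrightarrow$) Apply Lemma 1 to $\boldsymbol u$ and $\boldsymbol v$.

($\Longleftarrow$) By (1), the choice
$$\boldsymbol u=\Theta\mathcal A\boldsymbol e,\quad \boldsymbol v=\boldsymbol e-\boldsymbol u\qquad\text{gives}\qquad \mathcal S\boldsymbol v=\mathcal A\boldsymbol e. \tag{3}$$
This is the required decomposition. □

Convergence of the iterates will follow from a criterion for real sequences.

**Lemma 3.** *Let $\{w_n\}$ be real. Suppose that for each $\delta>0$ there are $\eta>0$ and $N$ such that, for $n\ge N$,*
$$w_{n+1}>\delta\quad\Longrightarrow\quad w_{n+1}\le w_n-\eta a_n .$$
*Then $\limsup w_n\le0$.*

*Proof.* By induction, $w_{n+1}\le\max\{\delta,\ w_N-\eta\sum_{k=N}^na_k\}$ for $n\ge N$. The right side eventually equals $\delta$. □

## 4. Noise Conditions for Stochastic Approximation

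### 4.1. Convergence of the Iterates

We begin with the nonlinear algorithm
$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n+a_nb_n, \tag{4}$$
where $b_n\to0$. The function $f:\mathbb H\to\mathbb H$ need not be continuous. It is subject to the following assumption.

**(A)** There is a point $x^*$ such that, for each $\delta>0$, some $h_\delta>0$ satisfies $\langle f(x),x-x^*\rangle\ge h_\delta\|x-x^*\|$ whenever $\|x-x^*\|\ge\delta$.

**Theorem 1** ([WCK2, Theorem 3])**.** *The iterates (4) converge to $x^*$, for every $f$ satisfying (A) and every $x_1$ for which $\{f(x_n)\}$ is bounded, if and only if $\mathcal A\boldsymbol e\to0$.*

*Proof.* Translate so that $x^*=0$.

($\Longrightarrow$) The bounded function $f(x)=x/(1+\|x\|)$ satisfies (A). For this function, $x_n\to0$ and $f(x_n)\to0$. By (2), the average of $e_n+b_n-f(x_n)$ is $x_{n+1}-\bar x_n$, which tends to $0$. Hence $\bar e_n\to0$.

($\Longleftarrow$) Put $y_n=x_n-\bar e_{n-1}$. Subtracting (1) from (4) gives
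$$y_{n+1}-y_n=-a_n\bigl(f(x_n)-\bar e_{n-1}-b_n\bigr).$$
Since $\{f(x_n)\}$ is bounded, $y_{n+1}-x_n\to0$.

Fix $\delta>0$ and consider large $n$ with $\|y_{n+1}\|>\delta$. Then $\|x_n\|\ge\delta/2$, and the unit vectors along $y_{n+1}$ and $x_n$ differ by at most $2\|y_{n+1}-x_n\|/\delta=o(1)$. The Cauchy–Schwarz inequality, the boundedness of $\{f(x_n)\}$ and (A) give
$$\|y_{n+1}\|-\|y_n\|\le\Bigl\langle y_{n+1}-y_n,\frac{y_{n+1}}{\|y_{n+1}\|}\Bigr\rangle\le-a_n\bigl(h_{\delta/2}-o(1)\bigr). \tag{5}$$
Lemma 3 yields $y_n\to0$, and so $x_n\to0$. □

Next consider the linear algorithm
$$x_{n+1}=x_n-a_nA_nx_n+a_nb_n+a_ne_n, \tag{6}$$
with bounded linear operators $A_n$ and arbitrary $x_1$. The assumptions are those of [WCK2]:

**(A1)** $A$ is a bounded linear operator whose spectrum lies in $\{\operatorname{Re}\lambda>0\}$.

**(A2)** The weighted average of $\{\|A_n\|\}$ is bounded.

**(A3)** $\|\bar A_n-A\|\to0$.

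**(A4)** $\bar b_n\to b$.

Neither $\{A_n\}$ nor $\{x_n\}$ is assumed to be a bounded sequence. We use (A1) through a standard renorming.

**Lemma 4.** *Under (A1) there are an equivalent norm $|\cdot|$ and constants $c,\tau>0$ such that $|(I-aA)x|\le(1-ca)|x|$ for all $x$ and $0\le a\le\tau$.*

*Proof.* The spectrum of $A$ is compact, so for small $\tau>0$ the operator $T=I-\tau A$ has spectral radius less than $1$. Hence $K=\sum_{k\ge0}\|T^k\|<\infty$. The norm $|x|=\sum_{k\ge0}\|T^kx\|$ satisfies $\|x\|\le|x|\le K\|x\|$ and $|Tx|=|x|-\|x\|$. Since $I-aA=(1-a/\tau)I+(a/\tau)T$, the claim holds with $c=1/(\tau K)$. □

**Theorem 2** ([WCK2, Theorem 4])**.** *Under (A1)–(A4), the iterates (6) converge to $A^{-1}b$ if and only if $\mathcal A\boldsymbol e\to0$.*

*Proof.* Replace $x_n$ by $x_n-A^{-1}b$ and $e_n$ by $e_n+b_n-A_nA^{-1}b$. By (A3) and (A4), this changes $\bar e_n$ by $o(1)$. We may therefore take $b_n=b=0$.

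($\Longrightarrow$) By (2), the average of $e_n-A_nx_n$ is $x_{n+1}-\bar x_n\to0$. The average of $A_nx_n$ tends to $0$ by (A2) and Lemma 1. Hence $\bar e_n\to0$.

($\Longleftarrow$) The hypotheses and conclusion are unchanged under an equivalent norm, so let $\|\cdot\|$ now denote the norm of Lemma 4. Put $E_n=\bar A_n-A$. For large $n$ we have $\|E_{n-1}\|\le\frac12$, so $I-E_{n-1}$ has an inverse of norm at most $2$. For these $n$, define $y_n$ by
$$x_n=y_n+p_n,\qquad p_n=\bar e_{n-1}-E_{n-1}y_n . \tag{7}$$
Applying (1) to $\{e_n\}$ and $\{A_n\}$, we find
$$p_{n+1}-p_n=a_n\bigl[e_n-(A_n-A)y_n-p_n\bigr]-E_n(y_{n+1}-y_n).$$
Subtract this from $x_{n+1}-x_n=a_n[e_n-A_ny_n-A_np_n]$. The terms $e_n$ and $A_ny_n$ cancel, and rearranging gives
$$(I-E_n)\bigl(y_{n+1}-(I-a_nA)y_n\bigr)=a_n\bigl[(I-A_n)p_n-E_nAy_n\bigr].$$
Write $t_n=\|y_n\|$. By Lemma 4, for large $n$,
$$t_{n+1}\le(1-ca_n)t_n+a_n\epsilon_n(1+t_n), \tag{8}$$
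where
$$\epsilon_n=2(1+\|A_n\|)\bigl(\|\bar e_{n-1}\|+\|E_{n-1}\|\bigr)+2\|E_nA\|\qquad(n\ge1).$$
Since $\epsilon_n=o(1+\|A_n\|)$, Lemma 1 and (A2) give $\bar\epsilon_n\to0$.

Taking logarithms turns $\epsilon_n$ into additive noise, whose average we subtract as before. Set $w_n=\log(1+t_n)-\bar\epsilon_{n-1}$. From (8), (1) and $\log r\le r-1$,
$$w_{n+1}-w_n\le a_n\Bigl(\bar\epsilon_{n-1}-\frac{c\,t_n}{1+t_n}\Bigr). \tag{9}$$
In particular, $w_{n+1}\le w_n+\bar\epsilon_{n-1}\le t_n$. Thus $w_{n+1}>\delta$ forces $t_n>\delta$, and (9) gives the hypothesis of Lemma 3 with $\eta=c\delta/(2+2\delta)$. Hence $\limsup w_n\le0$, so $t_n\to0$. By (7), $x_n\to0$. □

### 4.2. Convergence of the Averaged Iterates

We now fix the operator,
$$x_{n+1}=x_n-a_nAx_n+a_nb_n+a_ne_n, \tag{10}$$
and ask when $\bar x_n$ converges. The point of the proof is that a scalar multiple of $\bar x_n$ obeys (6), with the same steps and with noise $\bar e_n$.

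**Theorem 3** ([WCK2, Theorem 5])**.** *Assume (A1) and (A4). Suppose that the steps are positive and that $\{a_n/a_{n+1}\}$ has bounded variation, that is, its increments are absolutely summable. For the iterates (10), the following are equivalent:*

1. $\mathcal A\boldsymbol x\to A^{-1}b$;
2. $\mathcal A^2\boldsymbol e\to0$;
3. *$\boldsymbol e$ satisfies DC².*

*Proof.* The translation in the proof of Theorem 2 changes $\mathcal A\boldsymbol e$, and hence $\mathcal A^2\boldsymbol e$, by a null sequence. In proving $1\Longleftrightarrow2$ we may therefore take $b_n=b=0$.

($1\Longleftrightarrow2$) By (2), $x_{n+1}-\bar x_n=\bar e_n-A\bar x_n$. Thus (1) reads
$$\bar x_{n+1}=\bar x_n+a_{n+1}(\bar e_n-A\bar x_n). \tag{11}$$
Let $q_1=1$ and $q_{n+1}=a_n/a_{n+1}$. Having bounded variation, $q_n$ converges. The limit is $1$, because a larger limit would make $\{a_n\}$ summable and a smaller one would make it eventually increasing. Put $z_n=q_n\bar x_n$ and multiply (11) by $q_{n+1}$:
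$$z_{n+1}=z_n-a_nB_nz_n+a_n\bar e_n,\qquad B_n=\frac1{q_n}\Bigl(A-\frac{q_{n+1}-q_n}{a_n}I\Bigr). \tag{12}$$
Here
$$\|B_n-A\|\le|q_n^{-1}-1|\,\|A\|+\frac{|q_{n+1}-q_n|}{a_nq_n}.$$
The first term tends to $0$, and the second is summable after multiplication by $a_n$. By Lemma 1, the average of $\|B_n-A\|$ tends to $0$, so $\{B_n\}$ satisfies (A2) and (A3). Theorem 2 now says that $z_n\to0$ if and only if $\mathcal A^2\boldsymbol e\to0$. Since $q_n\to1$, this is the claim.

($2\Longleftrightarrow3$) By (1), any sequence $\boldsymbol s$ is the weighted average of some noise sequence. With that noise, $A=I$, $b_n=0$ and $x_1=0$, the iterates (10) are $\Theta\boldsymbol s$. The equivalence just proved therefore includes
$$\mathcal A\Theta\boldsymbol s\to0\quad\Longleftrightarrow\quad\mathcal A\boldsymbol s\to0. \tag{13}$$

Suppose $\mathcal A^2\boldsymbol e\to0$, and take the decomposition (3). By (13), both $\boldsymbol u=\Theta\mathcal A\boldsymbol e$ and $\mathcal S\boldsymbol v=\mathcal A\boldsymbol e$ have averages tending to $0$. They satisfy DC by Lemma 2.

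Conversely, let $\boldsymbol e=\boldsymbol u+\boldsymbol v$, where $\boldsymbol u$ and $\boldsymbol s=\mathcal S\boldsymbol v$ satisfy DC. Applying (2) to $\Theta\boldsymbol s$ gives $\mathcal A\boldsymbol v=\boldsymbol s-\mathcal A\Theta\boldsymbol s$. Hence
$$\mathcal A^2\boldsymbol e=\mathcal A^2\boldsymbol u+\mathcal A\boldsymbol s-\mathcal A^2\Theta\boldsymbol s,$$
and each term tends to $0$ by Lemmas 1 and 2 and (13). □

The statement in [WCK2] also requires $\{a_{n+1}/a_n\}$ to have bounded variation. This is automatic, since $q_n\to1$.

## 5. Conclusion

The three characterizations in [WCK2] follow from the identity (2), the descent criterion of Lemma 3, and changes of variables. Inequality (5) replaces the appeal to [WCK1], and the calculation (7)–(9) replaces the appeal to [WZ]. The rescaling (12) replaces Lemmas 3–5 of [WCK2], and the shift invariance (13) becomes a consequence of the theorem. Only Theorem 1 uses the inner product, so Theorems 2 and 3 hold in any Banach space with the same proofs.

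The argument also avoids the longer steps in recent deterministic proofs of related results. For contractive problems, [KR] expands the recursion into products, sums by parts twice, bounds the iterates by induction, and then proves convergence; [KRV] starts from a similar expansion. Here (5) and (9) each give boundedness and convergence in one step. Our descriptions of [Cl, KH, L, WCK1, WZ] rely on [WCK2] and on published abstracts, so we make no line-by-line comparison with those papers and claim no priority for the individual devices.
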